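# A short duality proof that penalty boundary sequential convex programming has KKT cluster points, under explicit conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Jin and Li proposed a sequential convex programming method that admits infeasible initial points through penalized slacks and convexifies constraints at boundary points. This paper proves convergence for a class of such methods by taking one limit in one duality inequality. The assumptions are bounded iterates, a capped penalty weight, and bounded approximation points that neither cut off the current iterate nor make an inactive constraint active in the limit. The conditions on the approximation points are verified for three boundary rules. Every feasible cluster point is then a Karush-Kuhn-Tucker (KKT) point of the original problem. On a compact set where an extended Mangasarian-Fromovitz condition holds, cluster points are feasible once the cap exceeds an explicit threshold. The proof needs no continuity of point-to-set maps, no strong convexity and no estimate of step lengths.

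**Keywords:** Non-convex optimal control; Sequential convex programming; Exact penalty; Boundary approximation point; Lagrange duality

## 1. Introduction

Direct methods turn an optimal control problem into a finite-dimensional program. With nonlinear dynamics or obstacles this program is non-convex, and a common remedy is to solve a sequence of convex approximations. The concave-convex procedure [2] builds them by splitting each function into a convex and a concave part and linearizing the latter. Penalized slack variables allow it to start from an infeasible point [3–6].

Linearizing a constraint at the current iterate can discard much of the feasible region. Mao et al. [7,8] therefore linearize each convex obstacle at the projection of the iterate onto it. Zhang, Jin and Li [1] combine boundary approximation points with an exact penalty, for non-convex costs and constraints. Their main result is global convergence to a KKT point of the original problem under a mild condition.

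The closest earlier proofs follow three routes. For boundary points, [7,8] prove continuity of the linearization, then of the convexified feasible set, then of the optimal value, assuming linear independence and Slater conditions. For linearization at the iterate, Tran Dinh and Diehl [3] derive a quadratic decrease from strong convexity, sum it to show that the steps vanish, and pass to the limit in the KKT systems of the subproblems. The shortest route known to me is that of Razaviyayn, Hong and Luo [9, Theorem 1], who pass to the limit in the inequality saying that the next iterate minimizes an upper bound. It treats a fixed convex feasible set and gives directional stationarity. To obtain KKT points from it, one must still match the directional derivatives of the nonsmooth penalty function and its model, and then extract multipliers.

This paper borrows the limiting device of [9] and applies it to the *Lagrangian* of the subproblem. The Lagrangian is smooth, its domain does not move, and its multipliers are bounded by the penalty weight. The contributions are the following.

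- Stationarity and complementarity are read off together from one identity, Eq. (9). This replaces the continuity lemmas, the step estimate and the nonsmooth calculus of the three routes.
- The approximation points enter only through boundedness and two conditions, (B1) and (B2). They need not be unique or depend continuously on the iterate.
- Nonlinear equality constraints are covered, although splitting them into two inequalities destroys strict feasibility.

For linearization at the iterate, conclusions of this kind are already known [3,4,6]. The feasibility step is the usual normalization argument of exact penalty theory; compare [4,10].

*Relation to the statement in [1].* The copy of [1] available to me ends in its Section 2.1. It contains the model and announces the theorem, but does not contain the boundary formula, the penalty update, the precise mild condition or the proof. The algorithm and hypotheses below are therefore a reconstruction, made broad enough to include several boundary rules. I cannot certify that they match [1] literally. Global convergence is given its customary meaning: from any initial point, every cluster point is a KKT point. Convergence of the whole sequence is proved under the further hypotheses of Corollary 1.

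Section 2 fixes the model, and Section 3 describes the algorithm. Section 4 contains the proof. Section 5 shows by examples that three of the hypotheses cannot be deleted, and Section 6 concludes.

## 2. Problem statement

### 2.1. Problem model

After the states and controls are stacked into $y\in\mathbb R^n$, the discrete optimal control problem becomes

**P0:**
$$\min_{y\in C} f(y)\quad\text{s.t.}\quad g_i(y)\le0\ \ (i=1,\dots,p),\qquad h_j(y)=0\ \ (j=1,\dots,q).$$

The set $C$ is nonempty, closed and convex. The model P0 of [1] has $C=\mathbb R^n$. A general $C$ lets cone and affine constraints be imposed exactly. Its normal cone is
$$N_C(y)=\{\xi:\ \xi^T(y'-y)\le0\ \text{ for all }y'\in C\}.$$

Put $m=p+2q$, $g_0=f$, $g_{p+j}=h_j$ and $g_{p+q+j}=-h_j$. The constraints then read $g_i\le0$ for $i=1,\dots,m$, and unmarked sums run over these indices. A feasible $y$ is a *KKT point* if some $\lambda\ge0$ satisfies $\lambda_ig_i(y)=0$ for $i=1,\dots,m$ and
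$$-\nabla f(y)-\sum\lambda_i\nabla g_i(y)\in N_C(y).\tag{1}$$
This is the usual notion, with multiplier $\lambda_{p+j}-\lambda_{p+q+j}$ for $h_j$.

### 2.2. Convex approximation

For $i=0,\dots,m$, assume that $g_i=g_i^{vex}+g_i^{cave}$, where the parts are continuously differentiable on $\mathbb R^n$ and are convex and concave, respectively. Functions with bounded Hessians, as in [1], have such a splitting: add and subtract a large multiple of $\|y\|^2$. Define
$$G_i(y;z)=g_i^{vex}(y)+g_i^{cave}(z)+\nabla g_i^{cave}(z)^T(y-z).$$
This function is jointly continuous and is convex in $y$. Concavity gives $G_i(y;z)\ge g_i(y)$, with equality for $z=y$. A nonnegative differentiable function has zero gradient wherever it vanishes, so
$$G_i(y;z)=g_i(y)\quad\Longrightarrow\quad\nabla_yG_i(y;z)=\nabla g_i(y).\tag{2}$$
The same observation appears in [9, Proposition 1].

## 3. Penalty boundary sequential convex programming

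### 3.1. Exact penalty model

For a weight $\tau>0$, the relaxed problem is

**P1:**
$$\min_{y\in C,\ s\ge0}\ f(y)+\tau\sum s_i\quad\text{s.t.}\quad g_i(y)\le s_i\ \ (i=1,\dots,m).$$

At an iterate $(y^k,s^k)$, with approximation points $z^k=(z_1^k,\dots,z_m^k)$ and weight $\tau_k$, it is replaced by the convex program

**P2:**
$$w_k=\min_{y\in C,\ s\ge0}\ G_0(y;y^k)+\tau_k\sum s_i\quad\text{s.t.}\quad G_i(y;z_i^k)\le s_i\ \ (i=1,\dots,m).$$

Exactness of the penalty will come from the following condition at a point $y\in C$.

**(Q)** No nonzero $(\alpha,\beta)\in\mathbb R^p\times\mathbb R^q$ with
$$\alpha_i\ge0,\qquad \alpha_ig_i(y)\ge0,\qquad \beta_jh_j(y)\ge0\qquad(i\le p,\ j\le q)\tag{3}$$
satisfies $D(y,\alpha,\beta)\in N_C(y)$, where
$$D(y,\alpha,\beta)=-\sum_{i\le p}\alpha_i\nabla g_i(y)-\sum_{j\le q}\beta_j\nabla h_j(y).$$

This is a multiplier form of the extended Mangasarian-Fromovitz condition, stated for the constraints before the equalities are split. For $C=\mathbb R^n$ it holds, for instance, if the $\nabla h_j(y)$ and the gradients of the active or violated inequalities are linearly independent.

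### 3.2. Approximation points

Two properties are required for each $i=1,\dots,m$.

**(B1)** $G_i(y^k;z_i^k)\le s_i^k$ for all large $k$.

**(B2)** At every cluster point $(y,s,z)$ of $(y^k,s^k,z^k)$, the equality $G_i(y;z_i)=s_i$ implies $g_i(y)=s_i$.

The first keeps the current iterate feasible for P2. The second says that, in the limit, a constraint of P2 is active only if the corresponding constraint of P1 is active.

Lemma 2 verifies both properties for the rules below. In each rule, set $z_i^k=y^k$ if no point meets the requirements. The constants $c>0$ and $\theta\in(0,1)$ are fixed.

**(R1)** *Nearest boundary point.* Suppose that $\nabla g_i^{vex}$ is $M_i$-Lipschitz. If $g_i(y^k)<0$, take a point $z$ of $\{g_i=0\}$ nearest to $y^k$, provided that
$$\|\nabla g_i(z)\|-\tfrac12M_i\|y^k-z\|\ge c.\tag{4}$$

**(R2)** *Projection with the slack.* Take the $z$-component of the projection of $(y^k,s_i^k)$ onto the convex set $\{(z,\sigma):\ \sigma\le g_i^{vex}(y^k)+g_i^{cave}(z)\}$.

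**(R3)** *Any boundary search, with a test.* Take any candidate $z$ in a fixed bounded set, provided that
$$s_i^k-G_i(y^k;z)\ge\theta\,\big(s_i^k-g_i(y^k)\big).$$

Rule (R1) includes the projection of [7]. For a convex obstacle one has $g_i^{vex}=0$ and $M_i=0$. If $g_i$ is positive somewhere, concavity gives $\nabla g_i\ne0$ on $\{g_i=0\}$. Along any bounded run, Eq. (4) then holds for some $c>0$ by compactness, so no test is needed.

### 3.3. Algorithm

**Algorithm 1.** Choose any $y^0\in\mathbb R^n$, weights $0<\tau_0\le\tau$ and a factor $\mu>1$. Put $s_i^0=\max\{g_i(y^0),0\}$. For $k=0,1,\dots$:

1. Choose the approximation points $z^k$.
2. Let $(y^{k+1},s^{k+1})$ be a solution of P2. More generally, it may be any feasible point of P1 with $f(y^{k+1})+\tau_k\sum s_i^{k+1}\le w_k$.
3. Put $\tau_{k+1}=\min\{\mu\tau_k,\tau\}$.

A solution of P2 meets the general requirement in Step 2 because $G_i\ge g_i$. The general form also allows the iterate itself to be moved to the boundary, provided that the penalized cost does not rise. Step 3 is the update of [5] and includes a fixed weight. The analysis uses only that $\tau_k=\tau$ for large $k$.

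## 4. Convergence analysis

Consider an infinite run of Algorithm 1, and write $V_k=f(y^k)+\tau\sum s_i^k$.

**Lemma 1.** *Under (B1), for all large $k$,*
$$V_{k+1}\le w_k\le V_k.\tag{5}$$
*If also $(y^k)$ is bounded, then $V_k$ has a finite limit $V^*$ and $(s^k)$ is bounded.*

**Proof.** The first inequality is Step 2. The second holds because $(y^k,s^k)$ is feasible for P2 with value $V_k$. The rest follows since $f(y^k)$ is bounded and $s^k\ge0$. ∎

If $C$ is compact or $f$ is coercive on $C$, then P2 has compact level sets and is solvable. In either case (B1) implies that $(y^k)$ is bounded, by Eq. (5) and $f(y^k)\le V_k$.

**Lemma 2.** *Suppose that $(y^k)$ is bounded and that, for large $k$, each $z_i^k$ equals $y^k$ or is given by one of (R1)–(R3). Then (B1) and (B2) hold, and $(z^k)$ is bounded.*

**Proof.** Omit the indices $i,k$, and put $b=s-G(y;z)$ and $d=\|y-z\|$. Recall that $s\ge\max\{g(y),0\}$. We claim that
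$$b\ge\min\{cd,\ d,\ \theta(s-g(y))\}\ge0.\tag{6}$$
This is immediate for $z=y$ and for (R3).

In (R1), $y-z$ is normal to $\{g=0\}$ at $z$, and $g<0$ on the segment $[y,z)$. Hence $\nabla g(z)^T(y-z)=-\|\nabla g(z)\|d$, and
$$G(y;z)\le-\|\nabla g(z)\|d+\tfrac12Md^2\le-cd.$$

In (R2), put $a=\nabla g^{cave}(z)$. Since $s\ge g(y)$, the projection $(z,\sigma)$ lies on the boundary of the set, and $(y-z,s-\sigma)=t(-a,1)$ for some $t\ge0$. Thus $b=t(1+\|a\|^2)\ge t\|a\|=d$.

This proves Eq. (6), and with it (B1). Eq. (6) persists at cluster points. There, $b=0$ forces $z=y$ or $g(y)=s$, and either gives (B2).

Finally, $d$ is the distance from $y$ to a fixed set in (R1). In (R2), $d\le b\le s-g(y)$, which is bounded by Lemma 1. In (R3), $z$ is bounded by definition. ∎

**Theorem 1.** *Let $(y^k)$ and $(z^k)$ be bounded, and let (B1) and (B2) hold. For the rules of Lemma 2, it suffices that $(y^k)$ be bounded. Let $y^*$ be a cluster point of $(y^k)$.*

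*(i) Eq. (1) holds at $y^*$ for some $\lambda\in[0,\tau]^m$ with*
$$\lambda_i=0\ \text{ if }g_i(y^*)<0,\qquad\lambda_i=\tau\ \text{ if }g_i(y^*)>0.\tag{7}$$
*In particular, if $y^*$ is feasible, it is a KKT point of P0.*

*(ii) Let (Q) hold on a compact set $K\subseteq C$. There is a finite $\bar\tau$, depending only on P0 and $K$, such that $y^*$ is feasible, and hence a KKT point of P0, whenever $\tau>\bar\tau$ and $y^*\in K$.*

**Proof.** (i) Large slacks satisfy the constraints of P2 strictly. For large $k$, Lagrange duality (Appendix A) therefore gives $\lambda^k\ge0$ with
$$w_k\le G_0(y;y^k)+\sum\lambda_i^kG_i(y;z_i^k)+\sum(\tau-\lambda_i^k)s_i\qquad(y\in C,\ s\ge0).\tag{8}$$
Letting $s_i\to\infty$ shows that $\lambda_i^k\le\tau$.

Take a subsequence along which $(y^k,s^k,z^k,\lambda^k)\to(y^*,s^*,z^*,\lambda)$. By Lemma 1, $w_k\to V^*=f(y^*)+\tau\sum s_i^*$. With $s=0$, the limit of Eq. (8) is
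$$V^*\le L(y):=G_0(y;y^*)+\sum\lambda_iG_i(y;z_i^*)\qquad(y\in C).$$
At $y=y^*$ this reads
$$0\ \ge\ V^*-L(y^*)=\sum\lambda_i\big(s_i^*-G_i(y^*;z_i^*)\big)+\sum(\tau-\lambda_i)s_i^*.\tag{9}$$
By (B1) and $0\le\lambda_i\le\tau$, every term on the right is nonnegative. So every term is zero, and three conclusions follow.

- If $\lambda_i>0$, then $G_i(y^*;z_i^*)=s_i^*$. By (B2), $g_i(y^*)=s_i^*\ge0$, and Eq. (2) gives $\nabla_yG_i(y^*;z_i^*)=\nabla g_i(y^*)$.
- If $g_i(y^*)>0$, then $s_i^*>0$, so $\lambda_i=\tau$.
- Since $L(y^*)=V^*$, the point $y^*$ minimizes $L$ on $C$. Hence $-\nabla L(y^*)\in N_C(y^*)$, which is Eq. (1) by the first item.

The first two items give Eq. (7).

(ii) Let $\rho$ be the infimum of $\operatorname{dist}(D(y,\alpha,\beta),N_C(y))$ over the triples that satisfy $y\in K$, Eq. (3) and $\|(\alpha,\beta)\|_\infty=1$, with $\inf\emptyset=\infty$. These triples form a compact set, and $N_C$ has a closed graph. So $\rho=0$ would contradict (Q). Put
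$$\bar\tau=\rho^{-1}\max_{y\in K}\|\nabla f(y)\|.$$

Suppose that $y^*\in K$ is infeasible. Set $\alpha_i=\lambda_i$ and $\beta_j=\lambda_{p+j}-\lambda_{p+q+j}$. By Eq. (7), this pair satisfies Eq. (3) at $y^*$, and $\|(\alpha,\beta)\|_\infty=\tau$. Since $N_C(y^*)$ is a cone, Eq. (1) gives
$$\tau\rho\le\operatorname{dist}\big(D(y^*,\alpha,\beta),N_C(y^*)\big)\le\|\nabla f(y^*)\|.$$
Hence $\tau\le\bar\tau$. ∎

The same limit describes the whole sequence.

**Corollary 1.** *In the setting of Theorem 1, suppose that all cluster points of $(y^k)$ are feasible, for example by part (ii). Then $s^k\to0$, the distance from $y^k$ to the KKT set of P0 tends to zero, and $f(y^k)\to f(y^*)$ for every cluster point $y^*$.*

*If, in addition, $g_0^{vex}$ is strictly convex and Step 2 returns a solution of P2, then $\|y^{k+1}-y^k\|\to0$. If moreover P0 has finitely many KKT points, then $y^k$ converges to one of them.*

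**Proof.** The argument for part (i) applies to every convergent subsequence of $(y^k,s^k,z^k,\lambda^k)$. If $s_i^*>0$, Eq. (9) gives $\lambda_i=\tau$, and then $g_i(y^*)=s_i^*>0$, contrary to feasibility. So $s^k\to0$ and $f(y^k)\to V^*=f(y^*)$. A bounded sequence approaches its set of cluster points, which gives the claim about the distance.

For the second part, refine any such subsequence so that $y^{k+1}\to\hat y$. Since $(y^{k+1},s^{k+1})$ solves P2 and $0\le\lambda_i^k\le\tau$,
$$G_0(y^{k+1};y^k)+\sum\lambda_i^kG_i(y^{k+1};z_i^k)\le w_k.$$
Thus $L(\hat y)\le V^*=\min_CL$, and strict convexity gives $\hat y=y^*$. So the steps tend to zero. If the cluster points are finitely many, the sequence eventually stays in small separated balls around them and cannot pass from one ball to another. ∎

The splitting used in [1] has a strictly convex part, as the second half of the corollary requires.

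## 5. Examples

In each example $C$ is the whole space, and the iterates are computed exactly.

### 5.1. Condition (B2) cannot be deleted

Minimize $f=2y^2-y^2$ subject to $g_1=(4y^2-1)-3y^2\le0$, with the splittings shown. The only KKT point is $0$, and (Q) holds everywhere.

At $y^k=\frac12$ the nearest boundary point is $z=1$. One finds $G_1(y;1)=4y^2-6y+2$ and
$$G_0(y;\tfrac12)+\tfrac12G_1(y;1)=\tfrac14+(2y-1)^2.$$
For $\tau_k\ge\frac12$, the unique solution of P2 is therefore $(\frac12,0)$. The iteration stays at a feasible point that is not a KKT point.

Here (B1) holds and (B2) fails. The left side of Eq. (4) is $2-\frac12\cdot8\cdot\frac12=0$, so $c=0$ cannot be allowed in (R1). Any theorem for nearest boundary points and general splittings must exclude this behavior.

### 5.2. Condition (Q) cannot be deleted

Minimize the convex function $y^2$ subject to the concave constraint $1-y^2\le0$, with $y^0=0$ and $z_1^k=y^k$. Then $G_1(\cdot\,;0)\equiv1$. For every weight, the iteration stays at the infeasible point $0$, where (Q) fails.

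### 5.3. The cap on the weight cannot be deleted

Minimize the convex function $\|y\|^2$ on $\mathbb R^2$ subject to $y_2=0$. Use the splittings $\pm y_2=(\pm y_2+\|y\|^2)-\|y\|^2$, and take $z_i^k=y^k$.

If $y^k=(a_k,0)$, the objective of P2 is at least $\|y\|^2+2\tau_k\|y-y^k\|^2$. Equality holds when $y_2=0$ and the slacks are minimal. Hence $y^{k+1}=(a_{k+1},0)$, where
$$a_{k+1}=a_k\Big(1-\frac1{1+2\tau_k}\Big).$$
For $a_0=1$ and $\tau_k=2^k$, the limit of $a_k$ is positive. The only KKT point is the origin, although (B1), (B2) and (Q) all hold.

## 6. Conclusion

For bounded runs with a capped weight and approximation points satisfying (B1) and (B2), convergence rests on two inequalities. The penalized cost does not increase, and its next value is bounded above by the Lagrangian of the subproblem. In the limit these force both stationarity and complementarity. A constraint qualification is needed only to rule out infeasible cluster points.

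## Appendix A. Lagrange duality

The following textbook result (see [11, Theorem 28.2]) is used with $X=C\times\mathbb R_+^m$. Its standard proof is included for completeness.

**Theorem 2.** *Let $X\subseteq\mathbb R^d$ be convex, and let $\varphi_0,\dots,\varphi_m$ be finite convex functions on $\mathbb R^d$. Suppose that some $x\in X$ has $\varphi_i(x)<0$ for all $i\ge1$, and that*
$$w=\inf\{\varphi_0(x):\ x\in X,\ \varphi_i(x)\le0\text{ for }i\ge1\}$$
*is finite. Then some $\lambda\ge0$ satisfies $w\le\varphi_0+\sum\lambda_i\varphi_i$ on $X$.*

**Proof.** Consider the vectors that strictly exceed $(\varphi_0(x)-w,\varphi_1(x),\dots,\varphi_m(x))$ in every coordinate, for some $x\in X$. They form an open convex set that misses the origin. Separation gives a nonzero $(\lambda_0,\lambda)\ge0$ with $\lambda_0(\varphi_0-w)+\sum\lambda_i\varphi_i\ge0$ on $X$. The strictly feasible point excludes $\lambda_0=0$. Divide by $\lambda_0$. ∎

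## References

[1] Zhang Z, Jin G, Li J. Penalty boundary sequential convex programming algorithm for non-convex optimal control problems. ISA Trans. doi:10.1016/j.isatra.2017.09.014.

[2] Yuille AL, Rangarajan A. The concave-convex procedure. Neural Comput 2003;15:915–36.

[3] Tran Dinh Q, Diehl M. Sequential convex programming methods for solving nonlinear optimization problems with DC constraints. arXiv:1107.5841; 2011.

[4] Le Thi HA, Huynh VN, Pham Dinh T. DC programming and DCA for general DC programs. In: Advanced computational methods for knowledge engineering. Adv Intell Syst Comput, vol. 282. Springer; 2014. p. 15–35.

[5] Lipp T, Boyd S. Variations and extension of the convex-concave procedure. Optim Eng 2016;17:263–87.

[6] Dolgopolik MV. Steering exact penalty DCA for nonsmooth DC optimization problems with equality and inequality constraints. arXiv:2107.01433; 2021.

[7] Mao Y, Dueri D, Szmuk M, Açıkmeşe B. Successive convexification of non-convex optimal control problems with state constraints. arXiv:1701.00558; 2017.

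[8] Mao Y, Açıkmeşe B. SCvx-fast: a superlinearly convergent algorithm for a class of non-convex optimal control problems. arXiv:2112.00108; 2021.

[9] Razaviyayn M, Hong M, Luo ZQ. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM J Optim 2013;23:1126–53. Numbering as in arXiv:1209.2385.

[10] Han SP, Mangasarian OL. Exact penalty functions in nonlinear programming. Math Program 1979;17:251–69.

[11] Rockafellar RT. Convex analysis. Princeton University Press; 1970.
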